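# Zero-Error Compression with Clustered References: Tight Rates for Reference-Based Coding and the Threshold for Optimal Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder compresses a binary vector of length $n$ for a decoder holding a reference within Hamming distance $pn$ of it. The encoder knows only a set $Z$ containing the reference. No distance in $Z$ lies in $(2p'n,2pn]$, where $0<p'<p<1/2$. For this model of Cassuto and Ziv we prove three results on zero-error rates, in the worst case over $Z$.

The first two concern inputs within distance $\delta n\le pn$ of $Z$, and decoders that know the part of $Z$ near their reference. Schemes that send a collision-free random hash of a freely chosen reference, together with a difference vector, have optimal rate $H(p')+H(\delta)$. The previously known rate was $2H(p')+H(\delta)$. When $2\delta<p-p'$, the optimal rate over all schemes is $H(p'+\delta)$. The third result concerns unrestricted inputs and decoders that know all of $Z$: the hashing bound $H(\min\{p+p',1/2\})$ is the optimal rate if and only if $p'\le(p+p')^2$.

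## I. Introduction

A sender often knows that the receiver stores a sequence similar to the one being sent, without knowing which sequence it is. With a probabilistic model this is the Slepian–Wolf problem [2]. When reconstruction must never fail, it becomes a graph-coloring problem [3]. If the only information is a bound on the Hamming distance, it reduces to constructing error-correcting codes [4].

Cassuto and Ziv [1], motivated by DNA repositories, give the encoder a set $Z$ of possible references. They model its clustering by a forbidden range of distances $(2p'n,2pn]$. Hashing the input gives them rate $H(p)+H(p')$, and they show that simple hashing needs at least $H(p+p')$. For inputs at distance $\delta n$ from $Z$, hashing a nearby reference gives them $2H(p')+H(\delta)$. We know of no published improvement of these bounds. Two questions left open in [1] are the subject of this paper. One asks for a converse for reference-based coding that allows the encoder to choose its reference. The other asks whether schemes other than simple hashing can beat $H(p+p')$.

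The first part of the paper (Section III) treats inputs near $Z$. We formalize reference hashing with a free choice of reference, and prove that its optimal rate is $H(p')+H(\delta)$. We then prove a converse for all zero-error schemes, and match it at rate $H(p'+\delta)$ when $2\delta<p-p'$. In particular, for inputs belonging to $Z$ the optimal rate is exactly half of the reference-based rate of [1]. These decoders need the same knowledge of $Z$ as the reference-based decoder of [1].

The second part (Section IV) treats arbitrary inputs. If $p'\le(p+p')^2$, no scheme beats the hashing bound. For all other $p'<p$, a deterministic scheme whose decoder knows $Z$ beats it by a constant that does not depend on $Z$. All our results concern rates, and the schemes are not computationally efficient.

The counting in Section III uses the modular method of Frankl and Wilson [5], applied to Hamming distances by Frankl [6], in the multilinear form of [7]. For related bounds on sets with prescribed distances see [8]. Section IV needs a stability statement for Kleitman's diameter theorem [9]. The stability theorems in [10], [11] describe sets of nearly maximum size, whereas we must allow a loss of $2^{o(n)}$. We prove the required statement by a coordinate-by-coordinate coupling, in the spirit of Marton [12]. We also approximate an acceptance probability by a univariate polynomial, an idea used in communication complexity by Razborov [13].

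## II. Problem Model and Definitions

Fix $0<p'<p<1/2$ and $0\le\delta\le p$. Vectors lie in $\{0,1\}^n$ and are added modulo 2. We write $d$ for Hamming distance, $|x|$ for weight, and $B_r(x)$ for the ball of radius $r$ around $x$. Logarithms are binary. The function $H$ is the binary entropy, with the convention $H(\alpha)=1$ for $\alpha>1/2$.

### A. Clustered reference sets and rates

We call $Z$ *clustered* if no two of its vectors have distance in $(2p'n,2pn]$. In the language of [1], its $p$-spread parameter is at most $p'$. Put $Z^\alpha=\{y:d(y,Z)\le\alpha n\}$.

**Definition 1.** A *scheme* for $Z$ is an encoder and a decoder that share randomness and may both depend on $Z$. For every value of the randomness, every $z\in Z$ and every $y\in B_{pn}(z)$, the decoder must recover $y$ from $z$ and the binary string $\mathrm{ENC}(y)$. The optimal rate is

$$R(p,p',\delta)=\limsup_{n\to\infty}\ \max_{Z\text{ clustered}}\ \inf_{\text{schemes}}\ \max_{y\in Z^\delta}\frac{\mathbb E|\mathrm{ENC}(y)|}{n}.$$

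A decoder is *local* if it uses $Z$ only through $Z\cap B_{2p'n}(z)$.

The case $\delta=p$ includes every legal input.

### B. Confusable inputs

Two distinct vectors are *confusable* if some $z\in Z$ is within distance $pn$ of both. They must then have different encodings. All vectors confusable with $y$ belong to

$$N(y)=\bigcup_{z\in Z\cap B_{pn}(y)}B_{pn}(z).$$

Any two centers in this union are within $2pn$ of each other, and therefore within $2p'n$. Hence

$$\operatorname{diam}N(y)\le 2(p+p')n. \tag{1}$$

### C. Classical bounds

We use three standard facts.

- *Kleitman* [9]. A set of diameter at most $2\alpha n$ has at most $2^{nH(\alpha)+o(n)}$ elements.
- *Johnson* [14]. Among $M\ge2$ vectors, not necessarily distinct, in a ball of radius $\alpha n\le n/2$, some two are within distance $2\alpha(1-\alpha)nM/(M-1)$.
- *Hoeffding.* A sum of $n$ independent $[0,1]$-valued variables deviates from its mean by at least $\epsilon n$ in a given direction with probability at most $e^{-2\epsilon^2n}$.

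A *random hash of length $m$* is a uniformly random function $u:\{0,1\}^n\to\{0,1\}^m$.

## III. Compression Rate vs. Distance from the Reference Set

### A. Counting with a forbidden range of distances

The term $2H(p')$ in [1] comes from counting the decoder's possible references, and then the candidates for each of them. The next lemma counts all candidates together.

**Lemma 1.** *Let $2\delta<p-p'$ and let $Z$ be clustered. Every $A\subseteq Z^\delta$ of diameter at most $2(p+p')n$ satisfies $|A|\le 2^{nH(p'+\delta)+o(n)}$, uniformly in $Z$ and $A$.*

*Proof.* Two vectors of $Z^\delta$ are at distance at most $2(p'+\delta)n$ or more than $2(p-\delta)n$. Let $q$ be the largest prime not exceeding $(p-\delta)n$, and put $s=\lceil(p+p')n\rceil-q$. The prime number theorem gives

$$(p'+\delta)n\le s\le(p'+\delta)n+o(n).$$

For large $n$, therefore, $q$ is odd and $s<q$.

Append a parity bit to each vector of $A$. This rounds distances up to even numbers, so distinct extended vectors are at distance $2j$ or $2q+2j$ for some $1\le j\le s$. For each extended vector $a$ define, over $\mathbb F_q$,

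$$f_a(x)=\prod_{j=1}^{s}\bigl(d(a,x)-2j\bigr),\qquad x\in\{0,1\}^{n+1}.$$

This function is nonzero at $a$ and vanishes at every other extended vector. The functions $f_a$ are thus linearly independent. Since $d(a,x)$ is affine in $x$, they lie in the span of the multilinear monomials of degree at most $s$. Hence $|A|\le\sum_{j\le s}\binom{n+1}{j}$. ∎

### B. The optimal rate of reference hashing

Suppose the encoder describes $y$ by a reference $z_1\in Z$ and the difference $\Delta=y+z_1$. A *competitor* of $z_1$ is a vector $z_2\in Z\setminus\{z_1\}$ with $z_2+\Delta\in N(y)$. For the nearest reference, these are the vectors checked for collisions in [1, Construction 2]. The following definition is modeled on that of simple hashing [1, Definition 3].

**Definition 2.** A *reference-hashing scheme* uses a random hash $u$ whose length $m$ depends only on $n,p,p',\delta$. For every clustered $Z$ and every $y\in Z^\delta$, with probability $1-o(1)$ its output includes two fields:

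1. the value $u(z_1)$, for some $z_1\in Z$ that shares its hash with no competitor;
2. the index of $\Delta=y+z_1$ in $B_{|\Delta|}(0)$, written with $\lceil\log|B_{|\Delta|}(0)|\rceil$ bits.

The choice of $z_1$ is arbitrary and may depend on $u$.

**Theorem 2.** *For every $0\le\delta\le p$, the infimum of the worst-case rates of reference-hashing schemes on $Z^\delta$ is $H(p')+H(\delta)$. It is approached with local decoders.*

For achievability we use the scheme of [1] with a hash about half as long.

**Construction 1.** Let $m=\lceil n(H(p')+\epsilon)\rceil$, with $\epsilon>0$.

**Encoder:** Take $z_1\in Z$ nearest to $y$. If no competitor has hash $u(z_1)$, output 0, the number $|\Delta|$, and the two fields of Definition 2. Otherwise output 1 and $y$.

**Decoder:** After a 1, read $y$. After a 0, find the vector $z_2\in Z$ with the received hash and with $z_2+\Delta\in B_{pn}(z)$. Output $z_2+\Delta$.

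*Proof of Theorem 2.* The decoder's candidates include $z_1$, and all the others are competitors of $z_1$. Decoding is therefore correct. Each candidate is within $2pn$ of $z$, hence within $2p'n$, so the decoder is local.

The competitors lie in $Z\cap(N(y)+\Delta)$. By (1) and Lemma 1 with $\delta=0$, there are at most $2^{nH(p')+o(n)}$ of them. A collision has probability at most $2^{-\epsilon n+o(n)}$, and the rate is at most $H(p')+H(\delta)+\epsilon$.

For the converse we choose $y$ and $Z$ as follows.

- If $\delta\le p'$, take $y=0$ and $Z=\{z:\lfloor\delta n\rfloor\le|z|\le p'n\}$.
- If $\delta>p'$, take $y$ of weight $k=\lfloor n(\delta-p')/(1-2p')\rfloor$. Let $Z$ consist of the vectors with $\lfloor p'k\rfloor$ ones inside the support of $y$ and $\lfloor p'(n-k)\rfloor-1$ ones outside it. They all have the same distance from $y$.

In both cases $Z\subseteq B_{p'n}(0)$, so $Z$ is clustered. Moreover,

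$$Z\subseteq B_{pn}(y),\qquad \delta n-O(1)\le d(y,Z)\le\delta n,\qquad |Z|=2^{nH(p')-o(n)}.$$

Whichever $z_1$ is chosen, $|\Delta|\le pn$. So every other $z_2\in Z$ satisfies $z_2+\Delta\in B_{pn}(z_2)\subseteq N(y)$ and is a competitor. The probability that the encoder has any valid choice is at most

$$|Z|\,(1-2^{-m})^{|Z|-1}.$$

This tends to zero along any sequence with $m\le n(H(p')-\epsilon)$. Thus the first field has at least $nH(p')-o(n)$ bits. The second has at least $nH(\delta)-o(n)$ bits, because $|\Delta|\ge\delta n-O(1)$. ∎

### C. A converse for all schemes

Let $J=(1-\sqrt{1-4p})/2$ if $p\le1/4$, and $J=1/2$ otherwise. Note that $J>p$.

**Theorem 3.** *Put $v=p'+\delta$. Then $R(p,p',\delta)\ge H(\min\{v,J\})$. In particular, $R(p,p',\delta)\ge H(v)$ whenever $v(1-v)\le p$.*

*Proof.* Take $Z=B_{p'n}(0)$ and fix $0<\alpha<\min\{v,J\}$. Let $S$ be the set of vectors of weight $k=\lfloor\alpha n\rfloor$. For large $n$ we have $k-\lfloor p'n\rfloor\le\delta n$, so $S\subseteq Z^\delta$.

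Suppose two vectors of $S$ are at distance $2t\le2pn$. Choose $z$ of weight $\min\{k-t,\lfloor p'n\rfloor\}$ inside their common support. Then $z\in Z$, and its distance from each of them is $\max\{t,k-\lfloor p'n\rfloor\}\le pn$. The two vectors are therefore confusable.

Since $\alpha(1-\alpha)<p$, Johnson's bound gives a constant $M$ such that any $M$ vectors of $S$ include a confusable pair. For each value of the randomness, fewer than $M2^{\ell+1}$ vectors of $S$ thus have encodings of length at most $\ell$. Taking $\ell=\log|S|-\log n$ shows that the average length over $S$ is at least $nH(\alpha)-o(n)$. Averaging over the randomness, some $y\in S$ has at least this expected length. Now let $\alpha$ increase to $\min\{v,J\}$.

For the last assertion, if $v\le1/2$ then $v(1-v)\le p$ implies $v\le J$. If $v>1/2$ then $p>1/4$, and the bound equals 1. ∎

### D. The optimal rate near the reference set

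**Theorem 4.** *Put $v=p'+\delta$. Suppose that (i) $2\delta<p-p'$, or (ii) $2p'\le p$ and $v(1-v)\le p$. Then*

$$R(p,p',\delta)=H(p'+\delta),$$

*and this rate is approached with local decoders.*

The scheme hashes the input itself, and its decoder discards candidates that are far from $Z$.

**Construction 2.** Let $m=\lceil n(H(v)+\epsilon)\rceil$, with $\epsilon>0$.

**Encoder:** If $y\in Z^\delta$ and no other vector of $N(y)\cap Z^\delta$ has hash $u(y)$, output 0 and $u(y)$. Otherwise output 1 and $y$.

**Decoder:** After a 1, read $y$. After a 0, output the vector of $B_{pn}(z)\cap Z^\delta$ with the received hash.

*Proof of Theorem 4.* Decoding is correct because $B_{pn}(z)\subseteq N(y)$. A reference within $\delta n$ of a candidate is within $2pn$ of $z$, so the decoder is local. For achievability it remains to show that

$$|N(y)\cap Z^\delta|\le2^{nH(v)+o(n)}. \tag{2}$$

Under (i), this follows from (1) and Lemma 1.

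Under (ii), being within distance $2p'n$ is an equivalence relation on $Z$, since $4p'n\le2pn$. The references within $pn$ of any one vector are all equivalent. Hence the nearest references of all vectors in $N(y)\cap Z^\delta$ lie in the class containing $Z\cap B_{pn}(y)$. It follows that $N(y)\cap Z^\delta$ has diameter at most $2vn$, and Kleitman's theorem gives (2).

In both cases $v(1-v)\le p$, so Theorem 3 gives the matching converse. ∎

**Discussion.** For $p=0.002$, $p'=0.0015$ and $\delta=0.0002$, the better of the two hashing rates in [1] is $0.0352$. Optimal reference hashing gives $0.0190$, and the optimum over all schemes is $0.0181$.

The rate is also discontinuous when the forbidden range closes. For every $p'<p$ we have $R(p,p',0)=H(p')<H(p)$. At $p'=p$ the set $Z=\{0,1\}^n$ becomes admissible, and the proof of Theorem 3 gives the lower bound $H(J)>H(p)$. For $p=1/4$, an arbitrarily thin forbidden range of linear width lowers the rate from 1 to less than $0.812$.

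## IV. The Threshold for Optimality of Hashing

We now allow every legal input, so $\delta=p$. Put $w=p+p'$.

**Theorem 5.** *If $p'\le w^2$, then $R(p,p',p)=H(w)$. If $p'>w^2$, then $R(p,p',p)<H(w)$, and a deterministic fixed-length scheme whose decoder knows $Z$ achieves a rate below $H(w)$.*

The first assertion is short. By (1) and Kleitman's theorem, (2) also holds for $\delta=p$, so Construction 2 approaches rate $H(w)$. The condition $p'\le w^2$ is the same as $w(1-w)\le p$, and Theorem 3 applies.

For the rest of the section assume $p'>w^2$. Then $p<w(1-w)\le1/4$ and $w<1/2$. Let $\mu$ be the distribution of $n$ independent Bernoulli($w$) bits.

### A. Construction and proof idea

**Construction 3.** Form the graph whose edges are the confusable pairs. Repeatedly delete a vertex of minimum degree, and then color the vertices greedily in the reverse order of deletion.

**Encoder:** Output the color of $y$.

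**Decoder:** Output the unique vector of $B_{pn}(z)$ with that color.

If this uses $K$ colors, some induced subgraph has minimum degree at least $K-1$. We show that this degree cannot be as large as $2^{nH(w)-o(n)}$. A neighborhood that large is dense on a sphere of radius $wn$ (Lemma 6). For its members to have equally large degrees, they need references at distance noticeably more than $p'n$ from the center. Such references can serve only an exponentially small part of the sphere (Lemma 8).

### B. Large sets of bounded diameter

**Lemma 6.** *Suppose that, along a sequence of lengths $n$, the set $A$ has diameter at most $2wn$ and size at least $2^{nH(w)-o(n)}$. Then there are vectors $c$ with $\mu(A+c)\ge2^{-o(n)}$.*

*Proof.* Let $X$ be uniform on $A$, and let $U_1,\dots,U_n$ be independent and uniform on the circle $\mathbb R/\mathbb Z$. For each $\theta$ on the circle we generate a vector $X^\theta$, one coordinate at a time. Put

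$$\pi_i^\theta=\Pr[X_i=1\mid X_{<i}=X^\theta_{<i}],$$

and set $X_i^\theta=1$ when $U_i$ lies in the arc of length $\pi_i^\theta$ centered at $\theta$. Each $X^\theta$ is uniform on $A$.

Let $c_i^\theta=1$ if $\pi_i^\theta>1/2$, and $c_i^\theta=0$ otherwise. Let $r_i^\theta=\min\{\pi_i^\theta,1-\pi_i^\theta\}$. Given $U_{<i}$, the event $X_i^\theta\ne c_i^\theta$ is an arc of length $r_i^\theta$ centered at $\theta+c_i^\theta/2$. We call it the *error arc*.

*Step 1: the error arcs have length close to $w$.* Two arcs of lengths $\pi,\pi'$ with antipodal centers have a symmetric difference of measure $\min\{\pi+\pi',2-\pi-\pi'\}$. Therefore

$$2wn\ge\mathbb E\,d(X^0,X^{1/2})\ge2\sum_i\mathbb E\,r_i^0. \tag{3}$$

For $0\le r\le1/2$ we have $H(r)\le H(w)+H'(w)(r-w)-2(r-w)^2$, and $H'(w)>0$. The chain rule and (3) give

$$\log|A|=\sum_i\mathbb E\,H(r_i^0)\le nH(w)-2\sum_i\mathbb E(r_i^0-w)^2. \tag{4}$$

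Hence $\sum_i\mathbb E|r_i^\theta-w|=o(n)$ for every $\theta$. In the sums of probabilities and entropies below, we may thus give every error arc length exactly $w$, at a total cost of $o(n)$.

*Step 2: the vectors $c^\theta$ nearly agree.* Choose an even constant $L$ with $\tau=w(1-w)/L<1/2-w$. Compare $\theta$ with $\theta'=\theta+1/2+\tau$.

If $c_i^\theta=c_i^{\theta'}$, the error arcs are disjoint, and the two bits differ with probability $2w$. Otherwise the centers of the error arcs are $\tau$ apart, and the bits differ with probability at least $1-2\tau>2w$. Since $d(X^\theta,X^{\theta'})\le2wn$, we get $\mathbb E\,d(c^\theta,c^{\theta'})=o(n)$.

After $L$ such steps from 0 we reach the point $\theta^*=w(1-w)$. Write $X^*,c^*$ for its vectors. Then $\mathbb E\,d(c^0,c^*)=o(n)$. Also $\mathbb E\,d(X^*,c^*)\le wn$ by (3), so

$$\mathbb E|X^*+c^0|\le wn+o(n). \tag{5}$$

*Step 3: $X^0$ and $X^*$ are nearly independent.* When $c_i^0=c_i^*$, the error arcs overlap in length $w-w(1-w)=w^2$, so the two errors are independent. Writing $\mathsf H$ for Shannon entropy,

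$$\mathsf H(X^0,X^*)\ge\sum_i\mathsf H(X_i^0,X_i^*\mid U_{<i})=2nH(w)-o(n).$$

By (4), $\mathsf H(X^*\mid X^0)\ge nH(w)-o(n)$.

The quantity $-\log\mu(x)$ is an increasing affine function of $|x|$, equal to $nH(w)$ at $|x|=wn$. Thus (5) gives

$$\mathbb E[-\log\mu(X^*+c^0)]-\mathsf H(X^*\mid X^0)\le o(n).$$

Since $c^0$ is a function of $X^0$, the left side is the average relative entropy, with respect to $\mu$, of the law of $X^*+c^0$ given $X^0$. That law is supported on $A+c^0$, so its relative entropy is at least $-\log\mu(A+c^0)$. Some value of $c^0$ therefore has the required property. ∎

### C. References of correlated inputs

Put $\beta=w/(1-w)<1$. For $-\beta\le\rho\le1$, call $X,X'$ *$\rho$-correlated* if the pairs $(X_i,X_i')$ are independent, $X\sim\mu$, and

$$\Pr[X_i'=1\mid X_i]=w+\rho(X_i-w).$$

Their joint law is

$$\mu(x)\mu(x')\prod_i\bigl(1+\rho\,\phi(x_i)\phi(x_i')\bigr),\qquad \phi(t)=\frac{t-w}{\sqrt{w(1-w)}}. \tag{6}$$

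For $x\in Z^p$ fix a nearest reference $\zeta(x)\in Z$. For a $\rho$-correlated pair define

$$h(\rho)=\Pr\bigl[X,X'\in Z^p\text{ and }d(\zeta(X),\zeta(X'))\le2p'n\bigr].$$

The forbidden range of distances forces exponential smallness of $h$ to spread from one interval to a longer one.

**Lemma 7.** *Fix $-\beta<\rho_1<\rho_2<1$ and $\gamma>0$. There is $\gamma'>0$ with the following property for all large $n$ and all clustered $Z$. If $h\le e^{-\gamma n}$ on $[-\beta,\rho_1]$, then $h(\rho_2)\le e^{-\gamma'n}$.*

*Proof.* Sample $k$ coordinates independently and uniformly. Accept $(x,x')$ if both vectors lie in $Z^p$ and $\zeta(x),\zeta(x')$ differ on at most $wk$ of the samples. Since $Z$ is clustered, Hoeffding's inequality shows that the acceptance probability differs from $h(\rho)$ by at most $e^{-\kappa k}$, where $\kappa=2(p-p')^2<1/2$.

For a fixed sample, the accepted pairs form a disjoint union of at most $2^k$ product sets $E\times F$, one for each pattern of $\zeta(x)$ on the sample. By (6),

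$$\Pr[(X,X')\in E\times F]=\sum_{T\subseteq\{1,\dots,n\}}\rho^{|T|}\,\widehat{1_E}(T)\,\widehat{1_F}(T),$$

where the coefficients are taken in the orthonormal basis $\prod_{i\in T}\phi(x_i)$ of $L^2(\mu)$. By Cauchy–Schwarz, $\sum_T|\widehat{1_E}(T)\widehat{1_F}(T)|\le1$. So the acceptance probability is a polynomial in $\rho$ whose coefficients have absolute sum at most $2^k$.

Choose an integer constant $D$ with $\max\{\beta,|\rho_2|\}^D\le1/4$. Dropping the terms of degree above $Dk$ changes this polynomial by at most $2^{-k}$ on $[-\beta,\rho_2]$. For every $k$ we thus obtain a polynomial $P_k$ with

$$\deg P_k\le Dk,\qquad |h-P_k|\le2e^{-\kappa k}\ \text{ on }[-\beta,\rho_2]. \tag{7}$$

We now use Chebyshev's growth bound [15]. A real polynomial of degree at most $t$, bounded in absolute value by 1 on an interval, is bounded by $(\lambda+\sqrt{\lambda^2-1})^t$ on the concentric interval that is $\lambda\ge1$ times as long. Fix $\lambda>1$ with $(\lambda+\sqrt{\lambda^2-1})^D\le e^{\kappa/2}$.

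Take $k=\lfloor\gamma n/\kappa\rfloor$. By hypothesis and (7), $|P_k|\le3e^{-\kappa k}$ on $[-\beta,\rho_1]$. Hence $|P_k|\le3e^{-\kappa k/2}$ on the enlarged interval. On the part of that interval inside $[-\beta,\rho_2]$, we get

$$h\le5e^{-\kappa k/2}\le e^{-\gamma n/3}$$

for large $n$. This part starts at $-\beta$, and it either reaches $\rho_2$ or is longer than $[-\beta,\rho_1]$ by the factor $(1+\lambda)/2$. Repeating the step a number of times independent of $n$ reaches $\rho_2$. ∎

**Lemma 8.** *For every $\eta>0$ there is $\gamma>0$ with the following property for all large $n$. If $Z$ is clustered and all its vectors have weight at least $(p'+\eta)n$, then $\mu(Z^p)\le e^{-\gamma n}$.*

*Proof.* We first bound $h$ near $-\beta$. Put $\epsilon=(1-\beta)\eta/4$, and fix $x\in Z^p$ with $\bigl||x|-wn\bigr|\le\epsilon n$. Suppose $z=\zeta(x)$ is obtained from $x$ by flipping $an$ ones and $bn$ zeros. Then

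$$a+b\le p,\qquad a-b=\frac{|x|-|z|}{n}\le p+\epsilon-\eta.$$

At $\rho=-\beta$, given $X=x$, the vector $X'$ vanishes on the support of $x$ and is Bernoulli($\beta$) elsewhere. Its mean distance from $x$ is at least $(2w-\epsilon)n$. Accounting for the flips,

$$\begin{aligned}\tfrac1n\,\mathbb E[d(X',z)\mid X=x]&\ge2w-\epsilon-a+(1-2\beta)b\\&=2w-\epsilon-\beta(a+b)-(1-\beta)(a-b)\\&\ge p+2p'+2\epsilon.\end{aligned}$$

Raising $\rho$ by at most $\epsilon$ changes the left side by at most $\epsilon$. The event defining $h$ requires $d(X',z)\le(p+2p')n$. Applying Hoeffding's inequality to $|X|$ and then to $d(X',z)$ gives

$$h\le3e^{-2\epsilon^2n}\quad\text{on }[-\beta,\min\{-\beta+\epsilon,0\}].$$

Put $\sigma=1-p^2$. By Lemma 7, $h(\sigma^2)$ is exponentially small, uniformly in $Z$.

Next we bound $\mu(Z^p)$ in terms of $h(\sigma^2)$. The number $\alpha=p+p^2<1/2$ satisfies $\alpha(1-\alpha)<p$. Choose a constant $M$ with $\alpha(1-\alpha)M/(M-1)\le p$. Draw $W\sim\mu$. Given $W$, draw $Y_1,\dots,Y_M$ independently, each $\sigma$-correlated with $W$. Every pair $Y_j,Y_l$ is then $\sigma^2$-correlated.

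By Jensen's inequality, all the $Y_j$ lie in $Z^p$ with probability at least $\mu(Z^p)^M$. Each has mean distance at most $p^2n/2$ from $W$. So, except with probability $Me^{-p^4n/2}$, all of them are within $p^2n$ of $W$.

When both events occur, the references $\zeta(Y_j)$ lie in $B_{\alpha n}(W)$. By Johnson's bound two of them are within $2pn$, and hence within $2p'n$. Therefore

$$\mu(Z^p)^M\le\binom M2h(\sigma^2)+Me^{-p^4n/2},$$

and the right side is exponentially small. ∎

### D. Rate of the construction

*Proof of the second assertion of Theorem 5.* Suppose that the worst-case rate of Construction 3 has limit superior at least $H(w)$. Then, along a sequence of lengths, there are a clustered set $Z$ and a nonempty set $S$ in which every vector is confusable with at least $2^{nH(w)-o(n)}$ others in $S$.

Fix $y\in S$, and let $A$ be the set of vectors in $S$ confusable with $y$. By (1), Lemma 6 applies to $A$. After translating $Z$ and $S$ together, we may assume that

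$$\mu(A)\ge2^{-o(n)}. \tag{8}$$

Put $g=p'-w^2=w(1-w)-p>0$. Choose $0<\eta\le g$ with $\eta\log\frac{1-w}{w}\le g^2$.

Consider $x\in A$ with $|x|\ge(w-\eta)n$. The mean distance from $x$ to a $\mu$-random vector is at least $(2w(1-w)-\eta)n\ge(2p+g)n$. Hence $\mu(B_{2pn}(x))\le e^{-2g^2n}$. Every vector of weight at most $(w+\eta)n$ has $\mu$-mass at least $2^{-n(H(w)+g^2)}$. So at most $2^{n(H(w)-g^2)}$ such vectors lie in $B_{2pn}(x)$.

For large $n$, the vector $x$ is confusable with more vectors than this, because $x\in S$. One of them therefore has weight above $(w+\eta)n$, and its common reference with $x$ has weight above $(p'+\eta)n$. Thus $x\in\widetilde Z^{\,p}$, where

$$\widetilde Z=\{z\in Z:|z|\ge(p'+\eta)n\}.$$

The set $\widetilde Z$ is clustered. Lemma 8 and Hoeffding's inequality give $\mu(A)\le e^{-\gamma n}+e^{-2\eta^2n}$, contradicting (8). ∎

## V. Conclusion

For every $p'<p$, the hash in reference-based coding can be halved, and within the class of Definition 2 no choice of reference shortens it further. When $2\delta<p-p'$, hashing the input achieves $H(p'+\delta)$, which is optimal among all zero-error schemes. For unrestricted inputs and decoders that know $Z$, the curve $p'=(p+p')^2$ separates the parameters where the hashing bound is optimal from those where it can be beaten.

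We have not determined the optimal rate when $p'>(p+p')^2$, nor whether local decoders beat the hashing bound throughout that region. We also do not know whether (2) holds for all $\delta\le p$. If it does, Theorem 3 would give $R(p,p',\delta)=H(p'+\delta)$ whenever $(p'+\delta)(1-p'-\delta)\le p$.
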